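# The smallest detectable partial correlation when data are missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a partial correlation can be detected from $N$ observations in the probit dropout model of Gorbach and de Luna. One variable is incomplete, the error law is unknown, and the sensitivity parameter lies in a given interval $\Gamma$. We impose moment and nondegeneracy conditions, which require the other variable to take at least three values. The minimax rate is then $N^{-1/2}$ if $0\notin\Gamma$, $N^{-1/3}$ if $0$ is an endpoint of $\Gamma$, and $N^{-5/18}$ if $0$ is interior. The last rate is caused by a single response rate, about 84.2%, and becomes $N^{-3/10}$ at every other fixed response rate. An explicit uncertainty region attains these rates. If the other variable is binary and $0$ is interior to $\Gamma$, we prove a lower bound of order $N^{-1/14}$.

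## 1 Introduction

This paper establishes how far uncertainty regions for a partial correlation can be narrowed near zero when data are missing not at random. Gorbach and de Luna (2018) introduced such regions to study the association between hippocampal atrophy and memory decline (see also Gorbach et al., 2017). In their model a parameter $\gamma$ links the regression error to a probit dropout equation, and the remaining error has an unspecified law. Their region is a union of confidence intervals over an interval $\Gamma$ of plausible values of $\gamma$. Their empirical conclusion is that it excludes zero. However, the region generally keeps a positive width as the sample size $N$ grows, so a small association may never be detected.

Several authors have studied what the data reveal about $\gamma$. The two-step method of Heckman (1979) uses the curvature of the inverse Mills ratio and is unstable when that curvature is small (Puhani, 2000). This motivates the interval approach of Genbäck et al. (2015). With normal errors the information matrix can be singular (Lee and Chesher, 1986; Rotnitzky et al., 2000). With an unrestricted joint error law, slopes are in general only partially identified (Honoré and Hu, 2020).

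The closest work is Song (2026). For normal errors and a covariate density bounded above and below on a cube, it shows that the minimax rate for estimating or detecting a slope is $N^{-1/3}$, whether or not the sign of $\gamma$ is known. Its upper bound recovers $\gamma$ from the skewness of the observed outcomes. That route is closed when the error law is unknown, because the error may itself be skewed.

Here we find the rates for an unknown error law, under the moment and nondegeneracy conditions of Section 3. If $\Gamma$ has $0$ as an endpoint, the rate $N^{-1/3}$ can be reached without normal errors. If $\Gamma$ contains both signs, it cannot: the rate is $N^{-5/18}$. The hardest case occurs at the response rate for which the truncated normal distribution has zero excess kurtosis. More precisely, we obtain matching bounds for every response rate and every strength of the dependence of dropout on the covariates. One region attains all of them without knowing either quantity.

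Sections 2 and 3 describe the parameter and the model. Section 4 gives the lower bound and the region that attains it. Section 5 treats a binary covariate, and Section 6 concludes. Proofs are in the appendices.

## 2 Partial correlation

Let $p\ge2$, $V=(X_2,\ldots,X_p)$ and $\mathbf X=(1,V)$. Write the linear projection of $X_1$ on $\mathbf X$ as
$$X_1=\mathbf X\beta+\xi,\qquad \beta=(\beta_1,\ldots,\beta_p)^T,\qquad \sigma^2=\mathrm{Var}(\xi).$$
Let $\sigma_2^2$ be the residual variance in the projection of $X_2$ on $(1,X_3,\ldots,X_p)$. The partial correlation of $X_1$ and $X_2$, adjusted for $X_3,\ldots,X_p$, is
$$\rho=\frac{\beta_2}{\sqrt{\beta_2^2+\sigma^2/\sigma_2^2}}.\tag{2.1}$$

## 3 Missing data mechanism

We use mechanism A of Gorbach and de Luna (2018). The data are $N$ independent copies of $(V,Z,ZX_1)$, where
$$Z=\mathbf 1(\eta>u),\qquad u=-\mathbf X\delta,\qquad \xi=\theta\eta+\epsilon,\qquad \theta=\gamma\sigma.\tag{3.1}$$
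Here $V$, $\eta$ and $\epsilon$ are independent, $\eta\sim\mathcal N(0,1)$ and $\mathrm E\epsilon=0$. The parameter $\gamma$ lies in a known interval $\Gamma=[\gamma_{min},\gamma_{max}]\subset[-1,1]$ of positive length. Put
$$\delta_V=(\delta_2,\ldots,\delta_p)^T,\qquad \tau=\|\delta_V\|,\qquad \pi=\mathrm{pr}(Z=1).$$
Thus $\pi$ is the response rate, and $\tau$ measures how strongly dropout depends on the covariates.

Fix two compactly supported probability laws: $\nu$ on $\mathbb R$, with at least three support points, and $\mu$ on $\mathbb R^{p-2}$, with nonsingular covariance matrix. If $p=2$, omit $\mu$. Fix $B\ge1000$, large enough that assumption 2 below can be met.

**Regularity assumptions.**

1. $\mathrm E\epsilon^{10}\le B$ and $1/B\le\sigma\le B$.
2. $\mathrm E\|V\|^4\le B$, $1/B\le\sigma_2\le B$, and the law of $V$ is at least $B^{-1}\nu\otimes\mu$ as a measure.
3. $\tau\le B$ and $1/B\le\pi\le1-1/B$.

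The covariates may be unbounded, and $X_3,\ldots,X_p$ may be binary. No exclusion restriction is imposed. Let $\mathcal P$ be the class of laws satisfying (3.1), $\gamma\in\Gamma$ and assumptions 1–3. Let $\mathcal P(\tau,\pi)$ be the subclass with given $\tau$ and $\pi$. Positive constants $c,C$ may change between occurrences. They depend only on $p,B,\nu,\mu,\Gamma$ and the stated error probabilities.

Let $\lambda(u)=\phi(u)/\Phi(-u)$ be the inverse Mills ratio, and let $T_u$ have the law of $\eta$ given $\eta>u$. Since $\mathrm Ee^{zT_u}=e^{z^2/2}\Phi(z-u)/\Phi(-u)$, the cumulants of $T_u$ are
$$\kappa_1=\lambda,\qquad \kappa_2=1-\lambda',\qquad \kappa_k=(-1)^{k-1}\lambda^{(k-1)}\quad(k\ge3).\tag{3.2}$$
Sampford (1953) proved that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. We need the following further facts, proved in Appendix A.

**Lemma 3.1.** *Each absolute central moment of $T_u$, and each derivative $\lambda^{(k)}(u)$ with $k\ge1$, is bounded in $u$. The function $\lambda'''$ has exactly one real zero $u^*$, and $\lambda^{(4)}(u^*)<0<\lambda^{(5)}(u^*)$.*

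Numerically, $u^*\approx-1.002$. Define
$$\pi^*=\Phi(-u^*)\approx0.842,\qquad \Delta=|\pi-\pi^*|.$$

## 4 Inference

Write $a=N^{-1/2}$ and $r_N=r_N(\tau,\pi)=a+m_N$, where
$$m_N=\begin{cases}
0,&\text{case I: }0\notin\Gamma,\\[2pt]
\min\{a/\tau,\ (a\tau)^{1/2}\},&\text{case II: }0\text{ is an endpoint of }\Gamma,\\[2pt]
\min\{a/\tau,\ (a\tau^2/\Delta)^{1/3},\ (a\tau^4)^{1/5}\},&\text{case III: }0\text{ is interior to }\Gamma.
\end{cases}\tag{4.1}$$
Terms with a zero denominator are omitted.

### 4.1 Lower bound

**Theorem 4.1.** *For every $\zeta\in(0,1)$ there is $c>0$ with the following property. Take any $N\ge1$, any law of $V$ satisfying assumption 2, and any $(\tau,\pi)$ satisfying assumption 3. There are $P_0,P_1\in\mathcal P(\tau,\pi)$, with this law of $V$ and a common $\delta$, such that*
$$\rho(P_0)=\beta_2(P_0)=0,\qquad |\rho(P_1)|\ge cr_N,\qquad |\beta_2(P_1)|\ge cr_N,$$
*and the two laws of the observed sample are within total variation distance $\zeta$.*

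See Appendix A for the proof. It follows that a level-$\alpha$ test of $\rho=0$ has power at most $\alpha+\zeta$ at $P_1$. Likewise, a region with coverage $1-\alpha$ over $\mathcal P(\tau,\pi)$ contains both $0$ and $\rho(P_1)$ with $P_0$-probability at least $1-2\alpha-\zeta$. Knowing $\delta$ and the covariate law does not help.

In case III the two laws have opposite values of $\theta$. We place an independent, reflected truncated normal variable inside $\epsilon$, so that the two conditional laws of the observed outcome are mirror images. After adjusting the slope by an amount of order $\theta\tau$, their first, third and fifth moments differ by at most the orders
$$\theta\tau^2,\qquad \theta^3\tau\Delta+\theta\tau^2,\qquad \theta^5\tau+\theta^3\tau\Delta+\theta\tau^2.$$
Keeping these below $a$ gives the three terms in (4.1).

### 4.2 An uncertainty region attaining the bound

We keep the idea of a union over $\gamma$, but discard values contradicted by the data. This is an inversion of moment conditions, as in Stock and Wright (2000).

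Let $\widehat\delta$ be the probit maximum likelihood estimator. Put $\widehat u=-\mathbf X\widehat\delta$, $\widehat\lambda=\lambda(\widehat u)$ and $\widehat\kappa_k=\kappa_k(\widehat u)$. A bar denotes an average over the $n$ complete cases, and
$$\|f\|_n^2=\overline{f^2},\qquad \mathrm{cov}_n(f,V)=\overline{f\,(V-\overline V)}.$$

Among complete cases, regress $X_1$ and $\widehat\lambda$ on $\mathbf X$ by least squares. Call the coefficient vectors $\widehat\beta_{ols}$ and $\Pi$, and put $R=\widehat\lambda-\mathbf X\Pi$. Let $\widehat e$ be the residuals from regressing $X_1$ on $(\mathbf X,\widehat\lambda)$. Define
$$\begin{aligned}
L_1&=\|R\|_n,& S_1&=\overline{RX_1}/L_1,\\
L_k&=\mathrm{cov}_n(\widehat\kappa_k,V),& S_k&=\mathrm{cov}_n(\widehat e^{\,k},V),\qquad k=2,3,
\end{aligned}$$
with $S_1=0$ if $L_1=0$, and
$$\begin{aligned}
L_5&=\mathrm{cov}_n\big(\widehat\kappa_5+10(\widehat\kappa_2-\overline{\widehat\kappa_2})(\widehat\kappa_3-\overline{\widehat\kappa_3}),\,V\big),\\
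S_5&=\mathrm{cov}_n(\widehat e^{\,5},V)-10\,\overline{\widehat e^{\,2}}\,S_3-10\,\overline{\widehat e^{\,3}}\,S_2.
\end{aligned}$$
Let $\widehat\sigma_2^2$ be the full-sample least squares estimator of $\sigma_2^2$.

For a constant $A$, let $\mathcal R$ consist of all $(g,b,s,s_2)\in\Gamma\times\mathbb R\times[1/B,B]^2$ such that, with $t=gs$,
$$\max\Big\{|b-\widehat\beta_{2,ols}+t\Pi_2|,\ \big|s^2-\overline{\widehat e^{\,2}}-t^2\,\overline{\lambda'(\widehat u)}\big|,\ |s_2^2-\widehat\sigma_2^2|\Big\}\le Aa,\tag{4.2}$$
$$\|S_k-t^kL_k\|\le Aa,\qquad k=1,2,3,5.\tag{4.3}$$
Condition (4.2) contains the usual bias corrections for a candidate value $g$ of $\gamma$. Condition (4.3) tests that candidate.

Let $\mathrm{UR}_\beta$ and $\mathrm{UR}_\rho$ be the sets of values of $b$ and of $b/\sqrt{b^2+s^2/s_2^2}$ over $\mathcal R$. If a required estimator is undefined, take $\mathbb R$ and $[-1,1]$.

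**Theorem 4.2.** *For every $\alpha\in(0,1)$ there are $A,C,N_0$ such that, for all $N\ge N_0$ and $P\in\mathcal P$, the following hold together with probability at least $1-\alpha$. Here $r_N$ is evaluated at the true $(\tau,\pi)$.*

*(a) $\beta_2\in\mathrm{UR}_\beta$ and $\rho\in\mathrm{UR}_\rho$.*

*(b) $\mathrm{UR}_\beta$ has diameter at most $Cr_N$, and $\mathrm{UR}_\rho$ has diameter at most $C(r_N+|\rho|)$.*

*(c) If $|\rho|\ge Cr_N$, every point of $\mathrm{UR}_\rho$ is nonzero and has the sign of $\rho$.*

*(d) $\mathrm{UR}_\beta$ is covered by two intervals of length at most $CN^{-1/3}$.*

The proof is in Appendix B. To combine the theorems, fix $\alpha<1/3$. For a given class of laws, consider the infimum of the numbers $r$ for which there exists:

- a level-$\alpha$ test of $\rho=0$ with power at least $1-\alpha$ whenever $|\rho|\ge r$;
- a region with coverage $1-\alpha$ for $\rho$ whose diameter, whenever $\rho=0$, is at most $r$ with probability at least $1-\alpha$;
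- an estimator of $\beta_2$ whose error is at most $r$ with probability at least $1-\alpha$ throughout the class.

**Corollary 4.2.1.** *For $N\ge N_0$, all three infima are of order $r_N(\tau,\pi)$ over $\mathcal P(\tau,\pi)$. Over larger classes their common order is as follows.*

| Position of $0$ | Laws in $\mathcal P$ with response rate $\pi$ | All of $\mathcal P$ |
|---|---|---|
| Outside $\Gamma$ | $N^{-1/2}$ | $N^{-1/2}$ |
| Endpoint of $\Gamma$ | $N^{-1/3}$ | $N^{-1/3}$ |
| Interior of $\Gamma$ | $\min\{N^{-3/10}\Delta^{-1/5},\,N^{-5/18}\}$ | $N^{-5/18}$ |

## 5 Example: a binary covariate

The requirement that $\nu$ have three support points cannot be dropped. When $X_2$ is binary, as in a comparison of two groups, every function of $X_2$ is affine. The curvature of $\lambda$ is then of no use. In addition, the two response rates can be chosen so that the third and fifth cumulants both agree across the groups.

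**Theorem 5.1.** *Let $p=2$, let $X_2$ be Bernoulli$(1/2)$, and let $0$ be interior to $\Gamma$. There is a fixed $\delta$ with the following property. For every $\zeta\in(0,1)$ there is $c>0$ such that, for every $N$, two laws $P_0,P_1$ with this $\delta$ satisfy (3.1), $\gamma\in\Gamma$, assumption 1 and*
$$\rho(P_0)=0,\qquad |\rho(P_1)|\ge cN^{-1/14},$$
*while the laws of their observed samples are within total variation distance $\zeta$.*

The proof is in Appendix A. We do not prove that the exponent $1/14$ is sharp.

## 6 Discussion

In their application, Gorbach and de Luna (2018) take $\Gamma=[0,1]$ on subject-matter grounds. Corollary 4.2.1 measures the value of such a sign restriction: it improves the worst-case rate from $N^{-5/18}$ to the rate $N^{-1/3}$ of the normal model. Without it, disconnected regions have an advantage. A valid interval for $\beta_2$ must have worst-case length at least of order $N^{-5/18}$, whereas $\mathrm{UR}_\beta$ has total length $O(N^{-1/3})$.

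Our results for $\rho$ concern its sign and its value near zero. Some such restriction is necessary in cases II and III. Take the pair (A.4) with $\tau=0$ and fixed small $\theta$, and add $X_2$ to both outcomes. The observed laws coincide, but the values of $\sigma$, and hence of $\rho$, differ. We have not treated mechanisms B and C of Gorbach and de Luna (2018), in which $X_2$ is absent from the selection index.

Finally, the region of Section 4.2 is designed to establish rates, and we have not calibrated $A$ for practical use. It also relies on the independence of $\epsilon$ through moments up to order five. The lower bounds remain valid in every larger model.

## Appendix A

**Proof of Lemma 3.1.** For $u\le0$ the density of $T_u$ is at most $2\phi$. For $u>0$ and $x\ge0$,
$$\mathrm{pr}(T_u-u>x)=\Phi(-u-x)/\Phi(-u)\le e^{-x^2/2}.$$
Thus $T_u-\max(u,0)$ has uniformly sub-Gaussian tails. This bounds the central moments and, by (3.2), the derivatives of $\lambda$.

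Put $h=\lambda'$ and $q=2\lambda-u$, so that $q'=2h-1$. Differentiating $h=\lambda(\lambda-u)$ gives
$$\begin{aligned}
\lambda''&=qh-\lambda,&\lambda'''&=q\lambda''-2h(1-h),\\
\lambda^{(4)}&=q\lambda'''+3(2h-1)\lambda'',\quad&\lambda^{(5)}&=q\lambda^{(4)}+4(2h-1)\lambda'''+6(\lambda'')^2.
\end{aligned}\tag{A.1}$$
From $0.287<\lambda(-1)=\phi(1)/\Phi(1)<0.288$ we obtain
$$0.369<h(-1)<0.371,\qquad q(-1)>1.57,\qquad \lambda''(-1)>0.29.\tag{A.2}$$
Since $h$ increases and $h(0)=4\phi(0)^2>1/2$, there is a unique $v\in(-1,0)$ with $h(v)=1/2$.

Let $I(u)=\exp(-\int_0^uq)$. By (A.1), $(I\lambda''')'=3I(2h-1)\lambda''$. Hence $I\lambda'''$ strictly decreases before $v$ and strictly increases after $v$.

If $\lambda'''$ were nonnegative somewhere in $[v,\infty)$, the positive function $\lambda''$ would increase from there on, contradicting $h<1$. If $\lambda'''$ were negative everywhere, then $\lambda''\ge\lambda''(0)$ on $(-\infty,0]$, contradicting $h>0$. So there is exactly one zero $u^*$. It lies below $v$, maximizes $\lambda''$, and satisfies $\lambda^{(4)}(u^*)<0$.

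Next, $h(u^*)>1/3$. If $u^*\ge-1$ this follows from (A.2). Otherwise $q(u^*)\ge q(-1)$, because $q$ decreases before $v$. Then at $u^*$,
$$2h(1-h)=q\lambda''>1.57\cdot0.29>4/9,$$
which again gives $h>1/3$. Therefore, at $u^*$,
$$\lambda^{(5)}=6\{(\lambda'')^2-(1-2h)h(1-h)\}>6\{0.29^2-1/12\}>0.\qquad\square$$

We record a consequence. Assumptions 2 and 3 bound $\|\delta\|$, since an unbounded intercept would force $\pi$ towards $0$ or $1$. So $u_0=\mathrm Eu$ lies in a fixed compact interval, and $|\pi-\Phi(-u_0)|\le C\tau$. On that interval $|\lambda'''(u_0)|$ is comparable to $|\Phi(-u_0)-\pi^*|$, because $u^*$ is the only zero of $\lambda'''$ and is simple. Together with $\lambda^{(5)}(u^*)\neq0$, this gives
$$c\Delta-C\tau\le|\lambda'''(u_0)|\le C(\Delta+\tau),\qquad |\lambda'''(u_0)|+|\lambda^{(5)}(u_0)|\ge c.\tag{A.3}$$

We use the Hellinger distance, with $H^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$. The total variation distance between $N$-fold products is at most $\sqrt N H$. The next lemma adapts the standard Hermite moment comparison for normal mixtures (Cai and Low, 2011; Wu and Yang, 2020).

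**Lemma A.1.** *Let $|Y_1-Y_0|\le d$ almost surely, and let $W\sim\mathcal N(0,1)$ be independent of $(Y_0,Y_1)$. For $\theta>0$, let $H$ be the Hellinger distance between the laws of $\theta Y_0+W$ and $\theta Y_1+W$. Then $H\le\theta d/2$.*

*If also $\mathrm E|Y_j|^k\le M^k\sqrt{k!}$ for $j=0,1$ and all $k$, where $M\ge1$, then for $\theta\le1/(8M)$ and every integer $m\ge1$,*
$$H\le C_{M,m}\Big\{\sum_{k<m}\theta^k|\mathrm EY_1^k-\mathrm EY_0^k|+\theta^md\Big\}.$$

*Proof.* The squared distance between $\mathcal N(x,1)$ and $\mathcal N(y,1)$ is at most $(x-y)^2/4$. Joint convexity of $H^2$ gives the first claim.

For the second, subtract $\mathrm EY_0$ from both variables. This preserves $H$ and $d$ and replaces $M$ by $2M$. By the binomial theorem it multiplies the displayed sum by at most a constant. With Hermite polynomials $\mathrm{He}_k$, the two densities satisfy
$$\frac{f_j(x)}{\phi(x)}=\mathrm E\,e^{\theta Y_jx-\theta^2Y_j^2/2}=\sum_{k\ge0}\frac{\theta^k\,\mathrm EY_j^k}{k!}\,\mathrm{He}_k(x),$$
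where the series converges in $L^2(\phi)$. Since now $\mathrm EY_0=0$, Jensen's inequality gives $f_0\ge\phi/2$. By orthogonality,
$$H^2\le\int\frac{(f_1-f_0)^2}{f_0}\le2\sum_{k\ge1}\frac{\theta^{2k}(\mathrm EY_1^k-\mathrm EY_0^k)^2}{k!}.$$
Finally,
$$|\mathrm EY_1^k-\mathrm EY_0^k|\le kd\,(\mathrm E|Y_0|^{k-1}+\mathrm E|Y_1|^{k-1})\le d(4M)^k\sqrt{k!}.$$
So the terms with $k\ge m$ sum to at most $C_{M,m}\theta^{2m}d^2$. $\square$

**Proof of Theorem 4.1.** Take $\delta=(\delta_1,\tau,0,\ldots,0)^T$, with $\delta_1$ chosen to give response rate $\pi$. Put
$$D=u-u_0=-\tau(X_2-\mathrm EX_2),\qquad h_0=\lambda'(u_0)\ge c.$$
Let $W\sim\mathcal N(0,1)$ and $T\sim T_{u_0}$ be independent of each other and of $(V,\eta)$. Let $c_0\in(0,1)$ be a small constant.

It suffices to construct pairs with $\beta_2(P_0)=0$, with $|\beta_2(P_1)|$ of order $c_0r_N$, and with one-observation distance $H\le Cc_0a$. The bound on $\rho(P_1)$ then follows from (2.1), since $r_N$ is bounded.

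**The case $m_N\le a$.** This includes case I. Fix $\gamma\in\Gamma$ with $|\gamma|<1$, and under $P_j$ let
$$X_1=jc_0aX_2+\gamma\eta+\sqrt{1-\gamma^2}\,W.$$
Even if $\eta$ and $X_1$ are always revealed, $H^2\le c_0^2a^2\,\mathrm EX_2^2/\{4(1-\gamma^2)\}$.

In the remaining cases $m_N>a$. By (4.1), this implies $\tau>a$ and $m_N\le\tau$. Set $\theta=c_0m_N/\tau\le c_0$.

We couple the variables $T_u$ through $\Phi(-T_u)=U\Phi(-u)$, with $U$ uniform on $(0,1)$. Then $\partial T_u/\partial u=\lambda(u)/\lambda(T_u)\in(0,1]$. Both $T_u-T_{u_0}$ and $h_0D$ lie between $0$ and $D$, so
$$|T_u-h_0D-T_{u_0}|\le|D|.$$

**Case II.** Changing the sign of $X_1$ if necessary, assume $\gamma_{min}=0$. As in Song (2026), we absorb the tangent of the inverse Mills ratio into the regression:
$$P_0:\ X_1=\theta T+W,\qquad P_1:\ X_1=\theta(\eta-h_0D)+W.\tag{A.4}$$
The slopes are $0$ and $\theta h_0\tau=c_0h_0m_N$. The mean of $\theta T$ is absorbed into the intercept. Since $\mathrm EW^{10}=945<B$ and $0\le\gamma\le\theta$, both laws belong to $\mathcal P(\tau,\pi)$ for small $c_0$.

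Given $V$ and $Z=1$, the outcome under $P_j$ is distributed as $\theta Y_j+W$, where $Y_0=T_{u_0}$ and $Y_1=T_u-h_0D$. We have $|Y_1-Y_0|\le|D|$ and
$$|\mathrm EY_1-\mathrm EY_0|=|\lambda(u)-\lambda(u_0)-h_0D|\le CD^2.$$
For $|D|\le1$ the moment condition of Lemma A.1 holds with a fixed $M$. Taking $m=2$, the conditional distance satisfies
$$H(V)\le C(\theta D^2+\theta^2|D|).$$
For $|D|>1$ the same bound follows from the first claim of that lemma.

The law of $(V,Z)$ is common to $P_0$ and $P_1$, so $H^2\le\mathrm EH(V)^2$. Since $\mathrm ED^4\le C\tau^4$, (4.1) gives
$$H\le C(\theta\tau^2+\theta^2\tau)\le Cc_0a.$$

**Case III.** Take
$$P_0:\ X_1=\theta(T-\eta)+W,\qquad P_1:\ X_1=\theta(\eta-T-2h_0D)+W.\tag{A.5}$$
The slopes are $0$ and $2c_0h_0m_N$. The errors $\epsilon$ are $W\pm\theta(T-\mathrm ET)$, and $|\gamma|\le\theta$. Again both laws belong to $\mathcal P(\tau,\pi)$ for small $c_0$.

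Let $(T'_u)$ be an independent copy of the coupled family, and put
$$Y_1=(T_u-h_0D)-T'_{u_0},\qquad Y_0=T_{u_0}-(T'_u-h_0D).$$
Given $V$ and $Z=1$, the variable $X_1+\theta h_0D$ is distributed under $P_j$ as $\theta Y_j+W$. Moreover $|Y_1-Y_0|\le2|D|$, and $Y_0$ has the law of $-Y_1$. Hence all even moments agree.

The variable $Y_1$ has mean $O(D^2)$, variance at most $2$, and third cumulant $\lambda''(u)-\lambda''(u_0)$. So for $|D|\le1$,
$$\mathrm EY_1^3=\lambda'''(u_0)D+O(D^2).$$
Lemma A.1 with $m=5$ yields
$$H(V)\le C\{\theta D^2+\theta^3|\lambda'''(u_0)||D|+\theta^5|D|\}.$$
Its first claim again covers $|D|>1$. By (A.3) and (4.1),
$$H\le C(\theta\tau^2+\theta^3\tau\Delta+\theta^5\tau)\le Cc_0a.$$
Choosing $c_0$ so that $Cc_0\le\zeta$ completes the proof. $\square$

**Proof of Theorem 5.1.** The function $\lambda''$ is positive and integrable. It increases before $u^*$ and decreases after it, so it tends to zero at both infinities. As $\lambda^{(4)}$ is bounded, Taylor's formula shows that $\lambda'''$ also tends to zero there.

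For $0<y<\lambda''(u^*)$, let $v_0(y)<u^*<v_1(y)$ be the two solutions of $\lambda''=y$. They are differentiable, with $v_j'=1/\lambda'''(v_j)$. The function
$$F(y)=\lambda'''(v_1(y))^2-\lambda'''(v_0(y))^2$$
tends to zero at both ends of its domain, and $F'=2\{\lambda^{(4)}(v_1)-\lambda^{(4)}(v_0)\}$. By Rolle's theorem there are therefore $v_0<v_1$ with
$$\kappa_3(v_0)=\kappa_3(v_1),\qquad \kappa_5(v_0)=\kappa_5(v_1).$$

Choose $\delta$ so that $u=v_0+(v_1-v_0)X_2$. Use the pair (A.5), now with
$$u_0=v_0,\qquad D=u-v_0,\qquad h_0=\frac{\lambda(v_1)-\lambda(v_0)}{v_1-v_0}\in(0,1).$$
At both values of $X_2$, the cumulants of $Y_1$ of orders $1$, $3$ and $5$ vanish. Hence so do its moments of those orders, and $Y_0,Y_1$ share their first six moments. Lemma A.1 with $m=7$ gives $H\le C\theta^7$.

The slopes are $0$ and $-2\theta\{\lambda(v_1)-\lambda(v_0)\}$. Taking $\theta=c_0N^{-1/14}$ with small $c_0$ proves the claim. $\square$

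## Appendix B

**Proof of Theorem 4.2.** All stochastic bounds are uniform over $\mathcal P$. That is, $Y=O_P(y)$ means that for each $\alpha>0$ there are $C,N_0$ with $P(\|Y\|>Cy)\le\alpha$ for all $P\in\mathcal P$ and $N\ge N_0$.

**The first stage.** Let $K$ be the support of $\nu\otimes\mu$, and let $P_c$ be the law of $V$ given $Z=1$. Since $u$ is bounded on $K$,
$$P_c\ge c\,\nu\otimes\mu,\qquad \int\|v\|^4\,dP_c\le C.\tag{B.1}$$
We have $N/n=O_P(1)$. For nonrandom $f$ with $\int f^2dP_c\le C$, Chebyshev's inequality gives $\overline f=\int f\,dP_c+O_P(a)$.

It follows that $\overline{\mathbf X^T\mathbf X}$, the complete-case covariance matrix $\widehat\Sigma$ of $V$, and their inverses are $O_P(1)$. The same argument in the full sample gives $\widehat\sigma_2^2=\sigma_2^2+O_P(a)$.

The average probit log likelihood is concave. Its gradient at $\delta$ is centred and is $O_P(a)$, by $\lambda(\pm u)\le1+|u|$ and assumption 2. On the unit ball around $\delta$, its negative Hessian is at least
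$$\frac cN\sum_{i=1}^N\mathbf 1(V_i\in K)\,\mathbf X_i^T\mathbf X_i.$$
The least eigenvalue of this matrix exceeds a positive constant with probability tending uniformly to one. Hence $\widehat\delta$ exists with probability tending uniformly to one, and
$$\widehat\delta-\delta=O_P(a),\qquad \|\widehat u-u\|_n=O_P(a).\tag{B.2}$$

**Coverage.** For complete cases put $e=X_1-\mathbf X\beta-\theta\lambda(u)$. Condition on $\mathcal F=\sigma\{(V_i,Z_i):i\le N\}$. The $e_i$ are then independent and centred, with bounded tenth moments by Lemma 3.1 and assumption 1.

The projection $Q$ onto the span of $(\mathbf X,\widehat\lambda)$ is $\mathcal F$-measurable, so $\mathrm E(\|Qe\|_n^2\mid\mathcal F)\le C(p+1)/n$. With (B.2), this gives
$$\|QX_1-\mathbf X\beta-\theta\widehat\lambda\|_n=O_P(a).\tag{B.3}$$
Regressing on $\mathbf X$, and separately taking the inner product with $R/L_1$, we obtain
$$\widehat\beta_{ols}=\beta+\theta\Pi+O_P(a),\qquad S_1=\theta L_1+O_P(a).\tag{B.4}$$

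Let $d=\widehat e-e$. By (B.2) and (B.3), $\|d\|_n=O_P(a)$. Therefore $d_*=\max_i|d_i|\le\sqrt n\,\|d\|_n=O_P(1)$. For $k\le5$, the Cauchy–Schwarz inequality gives
$$\overline{|\widehat e^{\,k}-e^k|(1+\|V\|)}\le k\|d\|_n\,\big\|(|e|+d_*)^{k-1}(1+\|V\|)\big\|_n=O_P(a).$$
So $\widehat e^{\,k}$ may be replaced by $e^k$ in averages and in covariances with $V$, at a cost of $O_P(a)$. By the conditional Chebyshev inequality, $e^k$ may in turn be replaced by $M_k=\mathrm E(e^k\mid\mathcal F)$ at the same cost.

If $c_k$ denotes the $k$th cumulant of $\epsilon$, then
$$M_2=\theta^2\kappa_2(u)+c_2,\quad M_3=\theta^3\kappa_3(u)+c_3,\quad M_5=\theta^5\kappa_5(u)+c_5+10M_2M_3.$$
Thus $M_5-10\overline{M_2}M_3-10\overline{M_3}M_2$ differs by a term common to all cases from
$$\theta^5\{\kappa_5+10(\kappa_2-\overline{\kappa_2})(\kappa_3-\overline{\kappa_3})\}.$$
Also $\sigma^2=M_2+\theta^2\lambda'(u)$. The functions $\kappa_2,\kappa_3,\kappa_5$ are bounded and Lipschitz, so (B.2) lets us replace $u$ by $\widehat u$. We conclude that
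$$S_k=\theta^kL_k+O_P(a)\quad(k=2,3,5),\qquad \sigma^2=\overline{\widehat e^{\,2}}+\theta^2\,\overline{\lambda'(\widehat u)}+O_P(a).\tag{B.5}$$
By (B.4) and (B.5), we can fix $A$ so that $(\gamma,\beta_2,\sigma,\sigma_2)\in\mathcal R$ with probability at least $1-\alpha/2$. This gives (a).

**The bias coefficient.** Since $\|\widehat\lambda-\lambda(u_0)\|_n=O_P(\tau+a)$, we have
$$\Pi=O_P(1),\qquad \Pi_2=O_P(\tau+a).\tag{B.6}$$
We next show that
$$\tau\Pi_2=O_P(L_1+a).\tag{B.7}$$
Regard $f=\lambda(u)-\mathbf X\Pi$ as a function of $V$, and let $J$ be its norm in $L^2(\nu\otimes\mu)$. By (B.2), $\|f\|_n\le L_1+O_P(a)$.

Choose an orthonormal basis $(f_j)$ for the span of $1,X_2,\ldots,X_p,\lambda(u)$ in $L^2(\nu\otimes\mu)$. Let $w=d(\nu\otimes\mu)/dP_c$, which is bounded by (B.1) and vanishes off $K$. Each of the $p+1$ spanning functions $\psi$ is bounded on $K$. Hence
$$\overline{wf_j\psi}=\int f_j\psi\,d(\nu\otimes\mu)+O_P(a),\qquad \|wf_j\|_n=O_P(1).$$
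The coefficients of $f$ in these spanning functions are $O_P(1)$. Therefore
$$\Big|\int f_jf\,d(\nu\otimes\mu)\Big|\le\|wf_j\|_n\|f\|_n+O_P(a),$$
and so $J=O_P(L_1+a)$.

Now hold $f$ fixed. Draw $y,y',y''$ from $\nu$ and $z,z'$ from $\mu$, all independently, and put $\delta_-=(\delta_3,\ldots,\delta_p)^T$. On the convex hull of $K$ we have $\lambda''(u)\ge c$ and $0<\lambda'(u)<1$. A second divided difference, a mixed difference and a first difference give, respectively,
$$\begin{aligned}
\delta_2^2\,|(y-y')(y-y'')(y'-y'')|&\le C\{|f(y,z)|+|f(y',z)|+|f(y'',z)|\},\\
|\delta_2(y-y')|\,|(z-z')\delta_-|&\le C\,|f(y,z)-f(y',z)-f(y,z')+f(y',z')|,\\
(|\Pi_2|-|\delta_2|)\,|y-y'|&\le|f(y,z)-f(y',z)|.
\end{aligned}$$
Take expectations. Since $\nu$ has at least three support points and $\mu$ has nonsingular covariance,
$$\delta_2^2\le CJ,\qquad |\delta_2|\,\|\delta_-\|\le CJ,\qquad |\Pi_2|\le|\delta_2|+CJ.$$
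The middle inequality is not needed if $p=2$. As $\tau\le|\delta_2|+\|\delta_-\|$ and $\tau\le B$, we obtain $\tau|\Pi_2|\le CJ$. This proves (B.7).

**The coefficients $L_2,L_3,L_5$.** We have $L_2=\mathrm{Cov}(\kappa_2(u),V\mid Z=1)+O_P(a)$. Multiplying this population covariance by $\delta_V$ gives
$$\mathrm{Cov}(\lambda'(u),u\mid Z=1)=\tfrac12\,\mathrm E\big[\{\lambda'(u)-\lambda'(\tilde u)\}(u-\tilde u)\big]\ge c\tau^2.$$
Here $u,\tilde u$ come from independent draws from $P_c$. The inequality holds because the integrand is nonnegative, so that (B.1) applies. Thus
$$\|L_2\|\ge c\tau-O_P(a).\tag{B.8}$$

The product term in the definition of $L_5$ contributes $O_P((\tau+a)^2)$, because $\kappa_2,\kappa_3$ are Lipschitz and $\overline{\|V\|^3}=O_P(1)$. Taylor expansion at $u_0$ now yields
$$L_3=-\lambda'''(u_0)\,\delta_V^T\widehat\Sigma+O_P(\tau^2+a),\qquad L_5=-\lambda^{(5)}(u_0)\,\delta_V^T\widehat\Sigma+O_P(\tau^2+a).\tag{B.9}$$

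**The diameter.** Work on an event of probability at least $1-\alpha$ on which the true parameter lies in $\mathcal R$, $\|\widehat\Sigma^{-1}\|\le C$, and (B.6)–(B.9) hold with fixed constants. By (A.3) and (B.9), there is a constant $C_1$ such that
$$\begin{aligned}
\|L_3\|&\ge c\tau\Delta-Ca&&\text{if }\Delta\ge C_1\tau,\\
\|L_3\|+\|L_5\|&\ge c\tau-Ca&&\text{if }\tau\le1/C_1.
\end{aligned}\tag{B.10}$$

Take any two members of $\mathcal R$, with values $(b,t)$ and $(b',t')$. Put $G=|b-b'|$ and $\omega=|t-t'|\le2B$. By (4.2) and (4.3),
$$G\le2Aa+\omega|\Pi_2|,\qquad |t^k-t'^k|\,\|L_k\|\le2Aa\quad(k=1,2,3,5).$$
Using (B.6), (B.7) and (B.8), respectively, we get
$$G\le C(a+\omega\tau),\qquad \tau G\le Ca,\qquad |t^2-t'^2|\,\tau\le Ca.\tag{B.11}$$
If $\tau=0$, then $G\le Ca$. Assume from now on that $\tau>0$.

In case I, $|t+t'|\ge c$. Hence $\omega\tau\le Ca$ and $G\le Ca$.

If $tt'\ge0$, as always holds in case II, then $\omega^2\le|t^2-t'^2|$. So (B.11) gives
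$$G\le Ca+C\min\{a/\tau,(a\tau)^{1/2}\}\le Ca^{2/3}.$$
This settles case II. Splitting $\mathcal R$ by the sign of $t$ also proves (d) in all cases.

In case III we bound $G$ using each of the three terms in (4.1). The bound $G\le Ca/\tau$ is in (B.11). For the other two, recall that $|t^k-t'^k|\ge2^{1-k}\omega^k$ for odd $k$.

- If $\Delta\ge C_1\tau$, then (B.10) gives $\omega^3\tau\Delta\le Ca$, so $G\le Ca+C(a\tau^2/\Delta)^{1/3}$. If $0<\Delta<C_1\tau$, the same bound follows from (B.11), because
$$\min\{\tau,a/\tau\}\le(a\tau)^{1/3}\le C(a\tau^2/\Delta)^{1/3}.$$
- If $\tau\le1/C_1$, then (B.10) and $\omega\le2B$ give $\omega^5\tau\le Ca$, so $G\le Ca+C(a\tau^4)^{1/5}$. If $\tau>1/C_1$, then (B.11) gives $G\le Ca$.

Thus $\mathrm{UR}_\beta$ has diameter at most $Cr_N$ in every case.

Finally, $s/s_2$ and $\sigma/\sigma_2$ lie in $[B^{-2},B^2]$. By (2.1), every $\rho'\in\mathrm{UR}_\rho$ satisfies $|\rho'|\le B^4|\rho|+B^2|b-\beta_2|$ for the corresponding $b$. This completes (b). Also $|\rho|\le B^2|\beta_2|$. So if $|\rho|$ exceeds a sufficiently large multiple of $r_N$, every $b\in\mathrm{UR}_\beta$ has the sign of $\beta_2$. This proves (c). $\square$

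**Proof of Corollary 4.2.1.** The lower bounds follow from Theorem 4.1 with $\zeta<1-3\alpha$. For the upper bounds, use the test that rejects when $0\notin\mathrm{UR}_\rho$, the region $\mathrm{UR}_\rho$, and the midpoint of the convex hull of $\mathrm{UR}_\beta$ (or $0$ if this is undefined). None of these depends on $(\tau,\pi)$, so it remains to maximize (4.1).

In case II the maximum over $\tau$ is $a^{2/3}$, attained at $\tau=a^{1/3}$. In case III the decreasing term $a/\tau$ meets the two increasing terms at $\tau=(a^2\Delta)^{1/5}$ and $\tau=a^{4/9}$. The maximum is attained at the larger of these values and equals
$$\min\{a^{3/5}\Delta^{-1/5},\,a^{5/9}\}.$$
Its maximum over $\pi$ is $a^{5/9}=N^{-5/18}$, attained at $\pi=\pi^*$. $\square$
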